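\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\bsig}{\bar{\Sigma}}
\newcommand{\kb}{\bar{k}}
\newcommand{\Nb}{\bar{N}}
\newcommand{\Db}{\bar{D}}

\title{A Short Proof of the Performance Gap Between Certainty-Equivalent and Optimal Control Under Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the quality of a measurement depends on the action taken, a controller that acts gently may stop learning about the state. For scalar linear-quadratic systems with bilinear observations, Maynard-Zhang et al.\ (2026) showed that this makes certainty-equivalent (CE) control lose $\Omega(T)$ to optimal control over a horizon $T$, whenever an information-strength parameter $q$ lies in an explicit interval $(q_2,q_3)$. We give a short proof of their theorem. It uses a time-invariant policy that applies a linear gain to the state estimate, except that it plays a constant action of order $a$ when the estimate is smaller than $a$. A one-step inequality for a moment of order $p<2$ shows that this policy gains at least order $a^p$ per step over open-loop (OL) control, while the constant actions cost only order $a^2$. The argument works above a threshold $q_\star<q_2$, and this threshold is exact: for $q\le q_\star$, no policy beats OL control by more than $O(1)$. The low- and high-information regimes of the earlier paper also follow briefly from the same cost identity.
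\end{abstract}

\section{Introduction}

In a partially observed system, an action can both move the state and reveal it. This dual effect \citep{barshalom} is absent from the classical linear-quadratic-Gaussian problem, where it is optimal to treat the state estimate as the true state \citep{astrom}. It is present when the observation is bilinear in the action and the state. In that model, \citet{sattar} showed that certainty-equivalent (CE) control can be suboptimal, and \citet{cao} proposed planning in belief space as an alternative.

The size of the loss was studied by \citet{mz}, whose work is the basis of this paper. For scalar systems they introduced an information strength $q$ and thresholds $q_1<q_2<q_3<q_4$, and compared the CE and optimal policies with the best open-loop (OL) policy. Their main theorem (Theorem~5 there) states that for $q_2<q<q_3$ the optimal policy gains $\Omega(T)$ over OL control, whereas CE gains $O(1)$. The hard part is the $\Omega(T)$ bound. Their proof inserts probes into CE at stopping times and evaluates the block of steps after each probe. It computes the small-probe limit of an idealized block, transfers it to actual blocks by continuity in the belief and in the Riccati coefficients, and mixes two regret decompositions to cover the time between blocks. We know of no other proof.

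Our proof needs no blocks, stopping times or limiting process. We complete the square around the cost of doing nothing. The advantage of a policy then becomes a sum of terms $u_t(\kb\xhat_t-u_t)$, where $u_t$ is the action, $\xhat_t$ is the state estimate, and $\kb$ is a constant. Every gain strictly between $0$ and $\kb$ therefore earns a positive multiple of $\xhat_t^2$. It remains to keep the estimate large on average at little cost, and one drift inequality shows how.

Several ideas come from earlier work. Our cost identity is a standard completion of squares \citep{astrom}, and can be read as the performance difference lemma \citep{kakade} with the zero policy as reference. Keeping the action above a minimum size is an old remedy for ``turn-off'' in adaptive control \citep{hughes,wittenmark}. The use of a moment of order below two is suggested by the heavy tails of multiplicative processes repelled from zero \citep{kesten,sornette}, although we use no theorem about them. For the CE policy itself we keep the two ideas of \citet{mz}, namely second-moment contraction and logarithmic drift. Only the Kalman filter and the finite-horizon linear-quadratic regulator are imported as known results. The paper makes two contributions.
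\begin{enumerate}
\item It proves the separation theorem under the original hypotheses. The block analysis is replaced by the one-step argument in Appendix~\ref{app:probeproof}.
\item It shows that the optimal advantage over OL control is bounded for $q\le q_\star$ and linear for $q>q_\star$, where $q_\star\in[q_1,q_2)$ is explicit. This settles the range $q_1\le q\le q_2$, which \citet{mz} do not cover.
\end{enumerate}
The resulting regimes are listed in Table~\ref{tab:regimes}.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
\hline
Regime & \citet{mz} & This paper & $R_T(\pi^\star,\pi^{OL})$ & $R_T(\pi^{CE},\pi^{OL})$\\
\hline
Low info. & $q<q_1$ & $q\le q_\star$ & $O(1)$ & $O(1)$\\
Separation & $q_2<q<q_3$ & $q_\star<q<q_3$ & $\Omega(T)$ & $O(1)$\\
High info. & $q>q_4$, $\mu_x\ne0$, $D\ne0$ & $q>q_4$, $\mu_x\ne0$ & $\Omega(T)$ & $\Omega(T)$\\
\hline
\end{tabular}
\caption{Advantage of the optimal and CE policies over OL control. Here $\mu_x$ is the initial mean and $D$ is the stationary closed-loop coefficient.}
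\label{tab:regimes}
\end{table}

\section{Preliminaries}

\paragraph{Notation.} The letter $Z$ stands for a standard Gaussian variable and $\gamma_E$ for Euler's constant. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the instance but never on $t$ or $T$.

\paragraph{Policies.} At each time $t=0,\dots,T$ the controller chooses an action $u_t$, pays $c(x_t,u_t)$, where $x_t$ is a hidden state, and then sees $y_t$. A policy makes $u_t$ a measurable function of $H_t=(u_0,y_0,\dots,u_{t-1},y_{t-1})$. It is \emph{open-loop} if these functions are constant. The state estimate is $\xhat_t=\E[x_t\mid H_t]$.

\paragraph{Objectives.} The cost of $\pi$ and its advantage over $\pi'$ are
\[
J_T(\pi)=\E_\pi\sum_{t=0}^Tc(x_t,u_t),\qquad R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).
\]
We drop the subscript on $\E$ when the policy is clear.

\paragraph{Benchmark policies.} We write $J_T(\pi^\star)$ for the infimum of $J_T$ over all policies and $J_T(\pi^{OL})$ for its infimum over open-loop policies. The policy $\pi^{CE}$ evaluates the optimal rule of the fully observed problem at $\xhat_t$.

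\section{Linear-Gaussian Control With Bilinear Observation}

\subsection{Overview of the Main Results}

\begin{theorem}\label{thm:overview}
In the model below, each row of Table~\ref{tab:regimes} holds under the condition in its third column, and hence under the condition in its second. All three regimes occur.
\end{theorem}

The middle row is the separation theorem, Theorem~\ref{thm:sep}. Its proof does not use the results for the other two rows, so a reader interested only in it may skip Appendices~\ref{app:low} and~\ref{app:high}.

\subsection{Model and Kalman Filtering}

\paragraph{The model.} All quantities are scalar:
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cu_tx_t+z_t,\qquad c(x,u)=Qx^2+2Sux+Ru^2 .
\]
The variables $w_t\sim\Ncal(0,\Sigma_w)$, $z_t\sim\Ncal(0,\sigma_z^2)$ and $x_0\sim\Ncal(\mu_x,\bsig)$ are independent, and $\bsig=\Sigma_w/(1-A^2)$. As in \citet{mz}, we assume that $|A|<1$, that $\Sigma_w,\sigma_z^2>0$, and that $c$ is positive definite.

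Policies of infinite cost can be ignored. Under any other policy, $x_t$, $u_t$ and $\xhat_t$ are square integrable. If $|u_t|$ is bounded by an affine function of $|\xhat_t|$, the cost is finite, by induction from $\E\xhat_t^2\le\E x_t^2$.

\paragraph{Kalman filtering.} Under every policy, $x_t\mid H_t\sim\Ncal(\xhat_t,\Sigma_t)$, where $\xhat_0=\mu_x$, $\Sigma_0=\bsig$, and
\begin{gather*}
\xhat_{t+1}=A\xhat_t+Bu_t+\frac{AC\Sigma_tu_t\,(y_t-Cu_t\xhat_t)}{\sigma_z^2+C^2\Sigma_tu_t^2},\\
\Sigma_{t+1}=A^2\Sigma_t+\Sigma_w-F_t,\qquad F_t:=\frac{A^2C^2\Sigma_t^2u_t^2}{\sigma_z^2+C^2\Sigma_tu_t^2};
\end{gather*}
see \citet{kalman} and \citet[Lemma~1]{sattar}. Given $H_t$, the innovation $y_t-Cu_t\xhat_t$ is centered Gaussian with variance $\sigma_z^2+C^2\Sigma_tu_t^2$. Therefore
\begin{equation}\label{eq:kf}
\xhat_{t+1}\mid H_t\sim\Ncal(A\xhat_t+Bu_t,\;F_t).
\end{equation}
Since $0\le F_t\le A^2\Sigma_t$, induction gives $\Sigma_w\le\Sigma_t\le\bsig$. The next lemma compares $F_t$ with $\kappa u_t^2$, where
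\[
\kappa:=A^2C^2\bsig^2/\sigma_z^2 .
\]

\begin{lemma}\label{lem:filter}
There is a constant $M$ such that, under every policy, some $H_t$-measurable $s_t\ge0$ satisfy
\[
F_t=\frac{\kappa u_t^2}{1+s_t}\qquad\text{and}\qquad\sum_{t=0}^ns_t\le M\sum_{t=0}^nu_t^2\quad\text{for all }n\le T.
\]
\end{lemma}

The short computation is in Appendix~\ref{app:filter}.

\subsection{Benchmark Policies}

The optimal rule of the fully observed problem is $u=K_tx$ \citep{astrom}, where $P_{T+1}=0$ and
\[
N_t=R+B^2P_{t+1},\qquad K_t=-\frac{S+ABP_{t+1}}{N_t},\qquad P_t=Q+A^2P_{t+1}-N_tK_t^2 .
\]
Thus $\pi^{CE}$ plays $u_t=K_t\xhat_t$. We will not need a formula for $\pi^{OL}$.

\begin{remark}[Stationary limits]\label{rem:stat}
The number $P_t$ is the least cost of $T-t+1$ noiseless stages started at $x=1$. It is nondecreasing in $T-t$ and at most $Q/(1-A^2)$, so it converges as $T-t\to\infty$. Let $P,N,K$ be the limits of $P_t,N_t,K_t$, and let $D=A+BK$. The limiting equations give $(1-D^2)P=c(1,K)>0$, so $|D|<1$. The gains $K_t$ are uniformly bounded. They lie in any given neighborhood of $K$ for $t\le T-t_0$, where $t_0$ does not depend on $T$.
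\end{remark}

\subsection{Information Strength $q$}

By \eqref{eq:kf} and Lemma~\ref{lem:filter}, the action $u_t=k\xhat_t$ gives
\begin{equation}\label{eq:h}
\frac{h(k)\,\xhat_t^2}{1+s_t}\le\E[\xhat_{t+1}^2\mid H_t]\le h(k)\,\xhat_t^2,\qquad h(k):=(A+Bk)^2+\kappa k^2 .
\end{equation}
The information strength of \citet{mz} is $q:=\kappa K^2$, so that $h(K)=D^2+q$. With $\theta:=\frac{1-D^2}{2(1-AD)}$, their thresholds read
\[
q_1=\frac{(1-A^2)K^2}{Q}\Big(R-\frac{S^2}{Q}\Big),\qquad q_2=(1-A^2)\theta,\qquad q_3=1-D^2,\qquad q_4=2e^{\gamma_E}-D^2 .
\]
Ours is
\[
q_\star:=(1-A^2)\theta^2 .
\]
This number appears as an intermediate bound in their proof that $q_1<q_2$, but is not identified there as a threshold.

\section{Results}

\subsection{Regret Decomposition}

Without noise, doing nothing forever from state $x$ costs $Gx^2$, where $G:=Q/(1-A^2)$. Put
\[
\Nb:=R+B^2G>0,\qquad \kb:=-\frac{2(S+ABG)}{\Nb},\qquad \Db:=A+B\kb .
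\]
Comparing coefficients shows that
\begin{equation}\label{eq:square}
c(x,u)=Gx^2-G(Ax+Bu)^2-\Nb\,u(\kb x-u).
\end{equation}

\begin{proposition}\label{prop:decomp}
Let $r_t:=u_t(\kb\xhat_t-u_t)$. For every policy $\pi$ of finite cost,
\[
R_T(\pi,\pi^{OL})=\Nb\sum_{t=0}^T\E r_t+G\,\E x_{T+1}^2+O(1),
\]
where the error term is bounded uniformly in $\pi$.
\end{proposition}

The action $u_t=k\xhat_t$ earns $r_t=k(\kb-k)\xhat_t^2$, so $\kb$ is a break-even gain. The CE gain is only a fraction of it, and $q_\star$ is the point at which its growth factor $h(\kb)$ crosses one.

\begin{lemma}\label{lem:threshold}
We have $0<\theta<1$, $0<q_\star<q_2<q_3$, and
\begin{equation}\label{eq:threshold}
K=(1-\theta)\kb,\qquad q_\star=(1-\theta)^2(1-\Db^2).
\end{equation}
Consequently, $h(\kb)>1$ if and only if $q>q_\star$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:decomp}.

\subsection{Bounded Optimal-Control Advantage}

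If even the break-even gain cannot make the estimate grow in mean square, feedback is worth only a constant. Appendix~\ref{app:low} makes this precise.

\begin{theorem}[Low Information Regime]\label{thm:low}
If $q\le q_\star$, then $R_T(\pi^\star,\pi^{OL})=O(1)$. Moreover, $q_1\le q_\star$.
\end{theorem}

\subsection{Bounded CE Advantage}

Because CE uses a smaller gain, its estimate dies out over a wider range of $q$. The following bound is from Proposition~2 of \citet{mz}, and we prove it in Appendix~\ref{app:ce}.

\begin{proposition}\label{prop:ce}
If $q<q_3$, then $R_T(\pi^{CE},\pi^{OL})=O(1)$.
\end{proposition}

\subsection{Linear CE Advantage}

For large $q$, the CE estimate sustains itself. Appendix~\ref{app:high} proves Theorem~4 of \citet{mz} without its hypothesis $D\ne0$.

\begin{theorem}[High Information Regime]\label{thm:high}
If $\mu_x\ne0$ and $q>q_4$, then $R_T(\pi^{CE},\pi^{OL})=\Omega(T)$.
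\end{theorem}

\subsection{Probing Policy}

Given a gain $k$ and numbers $L,a>0$, let $\pi^P$ be the policy
\begin{equation}\label{eq:policy}
u_t=\begin{cases}k\xhat_t&\text{if }|\xhat_t|>a,\\ La&\text{if }|\xhat_t|\le a.\end{cases}
\end{equation}
Unlike the probing policy of \citet{mz}, this rule does not consult the clock, the horizon, or the times of earlier probes.

\begin{proposition}\label{prop:probe}
If $q>q_\star$, then $R_T(\pi^P,\pi^{OL})=\Omega(T)$ for some $k,L,a$ that do not depend on $T$.
\end{proposition}

We take $k$ just short of $\kb$, so that feedback is profitable and $h(k)>1$. The loop then amplifies moments of some order $p<2$ as well, for as long as $s_t$ is small. Probing injects order $a^p$ into this moment at every step. The growth can only be stopped by large values of $s_t$, which require large actions by Lemma~\ref{lem:filter}, and large actions are profitable. The gain per step is thus at least of order $a^p$, against a probing cost of order $a^2$. Appendix~\ref{app:probe} gives the proof and deduces the main theorem.

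\begin{theorem}[Separation Regime]\label{thm:sep}
The thresholds satisfy $q_\star<q_2<q_3$. For every $q\in(q_\star,q_3)$, and in particular for every $q\in(q_2,q_3)$,
\begin{itemize}
\item[(i)] $R_T(\pi^\star,\pi^{OL})=\Omega(T)$;
\item[(ii)] $R_T(\pi^{CE},\pi^{OL})=O(1)$.
\end{itemize}
Hence $R_T(\pi^\star,\pi^{CE})=\Omega(T)$.
\end{theorem}

\section{Conclusion}

The gap between CE and optimal control can be read from one function at two points. Feedback has a linear advantage exactly when $h(\kb)>1$, and CE misses it whenever $h(K)<1$. We have not treated CE for $q_3\le q\le q_4$, nor systems of higher dimension.

\appendix

\section{Bilinear Kalman Filtering Tools}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The formula for $F_t$ holds with
\[
s_t:=\frac{\bsig^2-\Sigma_t^2}{\Sigma_t^2}+\frac{C^2\bsig^2}{\sigma_z^2\Sigma_t}\,u_t^2 .
\]
Let $\Delta_t=\bsig-\Sigma_t$. Since $\Sigma_w\le\Sigma_t\le\bsig$, the number $s_t$ is nonnegative and at most a constant times $\Delta_t+u_t^2$. Moreover, $\Delta_0=0$ and $\Delta_{t+1}=A^2\Delta_t+F_t\le A^2\Delta_t+\kappa u_t^2$. Summing gives $(1-A^2)\sum_{t\le n}\Delta_t\le\kappa\sum_{t\le n}u_t^2$, and the claim follows.
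\end{proof}

\section{Regret Decomposition}\label{app:decomp}

\subsection{Proof of Proposition~\ref{prop:decomp}}

\begin{proof}
Take expectations in \eqref{eq:square} at $(x_t,u_t)$ and sum over $t\le n$. Using $\E[u_tx_t]=\E[u_t\xhat_t]$, $\E(Ax_t+Bu_t)^2=\E x_{t+1}^2-\Sigma_w$ and $G\Sigma_w=Q\bsig$, we obtain
\begin{equation}\label{eq:partial}
\sum_{t=0}^n\big(Q\bsig-\E c(x_t,u_t)\big)=\Nb\sum_{t=0}^n\E r_t+G\,\E x_{n+1}^2-G\,\E x_0^2 .
\end{equation}
Under an open-loop policy, $x_t$ has variance $\bsig$, so $\E c(x_t,u_t)=Q\bsig+c(\E x_t,u_t)$. The last terms are nonnegative, and for the zero policy they sum to at most $G\mu_x^2$. Hence
\begin{equation}\label{eq:ol}
0\le J_T(\pi^{OL})-(T+1)Q\bsig\le G\mu_x^2 .
\end{equation}
Combine this with \eqref{eq:partial} for $n=T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}

\begin{proof}
The number $2(1-AD)=(1-A^2)+(1-D^2)+(A-D)^2$ exceeds both $1-D^2$ and $1-A^2$. This gives $0<\theta<1$ and $0<q_\star<q_2<q_3$.

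Let $\Gamma=G-P$. The stationary Riccati equations give
\[
(1-A^2)\Gamma=NK^2,\qquad \Nb=N+B^2\Gamma,\qquad \Nb\kb=2NK-2AB\Gamma .
\]
Substituting $BK=D-A$,
\begin{align*}
(1-A^2)\Nb&=N\big(1-A^2+(D-A)^2\big)=2N(1-AD)(1-\theta),\\
(1-A^2)\Nb\kb&=2NK\big(1-A^2-A(D-A)\big)=2N(1-AD)K .
\end{align*}
Dividing gives $K=(1-\theta)\kb$. It follows that $(1-\theta)\Db=D-\theta A$, so
\[
(1-\theta)^2(1-\Db^2)=(1-D^2)-2\theta(1-AD)+\theta^2(1-A^2)=q_\star .
\]
Finally, $h(\kb)=\Db^2+\kappa\kb^2$, so \eqref{eq:threshold} yields $(1-\theta)^2\big(h(\kb)-1\big)=q-q_\star$.
\end{proof}

\section{Bounded Optimal-Control Advantage}\label{app:low}

For $q\le q_\star$, a multiple of $\xhat_t^2$ is a storage function in the sense of \citet{willems}, and the rewards telescope.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By Lemma~\ref{lem:threshold}, $h(\kb)\le1$. Thus $|\Db|\le1$ and $1-A\Db>0$. For real $x,u$ put $v=\kb x-u$, so that $\kb x=u+v$ and $\kb(Ax+Bu)=\Db u+Av$. Then
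\[
\kb^2\big(x^2-(Ax+Bu)^2-\kappa u^2\big)=\big(1-h(\kb)\big)u^2+2(1-A\Db)uv+(1-A^2)v^2\ge2(1-A\Db)uv .
\]
Apply this at $(\xhat_t,u_t)$, for any policy of finite cost. By \eqref{eq:kf} and $F_t\le\kappa u_t^2$,
\[
2(1-A\Db)\sum_{t=0}^n\E r_t\le\kb^2\sum_{t=0}^n\big(\E\xhat_t^2-\E\xhat_{t+1}^2\big)\le\kb^2\mu_x^2\qquad\text{for all }n\le T.
\]
If no stage has expected cost below $Q\bsig$, then $J_T(\pi)\ge(T+1)Q\bsig$. Otherwise let $n$ be the last such stage, so that $(T+1)Q\bsig-J_T(\pi)$ is at most the left side of \eqref{eq:partial}. Since $c$ is positive definite, $(Ax+Bu)^2\le c_0\,c(x,u)$ for some constant $c_0$, and hence $\E x_{n+1}^2\le c_0Q\bsig+\Sigma_w$. The right side of \eqref{eq:partial} is therefore bounded above uniformly in $\pi$ and $T$. With \eqref{eq:ol}, this gives $0\le R_T(\pi^\star,\pi^{OL})\le O(1)$.

For the last claim, \eqref{eq:square} at $(1,\kb)$ gives $G(1-\Db^2)=c(1,\kb)\ge(R-S^2/Q)\kb^2$. Multiply by $(1-\theta)^2/G$ and use \eqref{eq:threshold} to get $q_\star\ge q_1$.
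\end{proof}

\section{Bounded CE Advantage}\label{app:ce}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
Since $h(K)=D^2+q<1$, we can fix $\gamma\in(h(K),1)$. By Remark~\ref{rem:stat}, the numbers $h(K_t)$ are bounded, and all but a bounded number of them are at most $\gamma$. Iterating \eqref{eq:h} gives $\E\xhat_t^2=O(\gamma^t)$ for $t\le T+1$. As $r_t=K_t(\kb-K_t)\xhat_t^2$, we get $\sum_t\E|r_t|=O(1)$. Also $\E x_{T+1}^2\le\E\xhat_{T+1}^2+\bsig=O(1)$. Now apply Proposition~\ref{prop:decomp}.
\end{proof}

\section{Linear CE Advantage}\label{app:high}

We follow \citet{mz} in tracking $\log\xhat_t^2$. Lemma~\ref{lem:log} below is equivalent to an inequality that they derive from a Poisson mixture and the digamma function. We obtain it from the integral representation of the logarithm, a standard device \citep[see, e.g.,][]{merhav}.

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}
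We have $h(K)>2e^{\gamma_E}$ and $|D|<1$. Since $q>0$, both $\kappa$ and $K$ are nonzero, and $K(\kb-K)>0$ by Lemma~\ref{lem:threshold}. By Remark~\ref{rem:stat}, there are $\varepsilon>0$ and $t_0$ such that, for all $t\le n:=T-t_0$,
\[
h(K_t)\ge2e^{\gamma_E+\varepsilon},\qquad K_t(\kb-K_t)\ge\varepsilon,\qquad (A+BK_t)^2\le1-\varepsilon .
\]
For such $t$, if $\xhat_t\ne0$ then $F_t>0$. In that case \eqref{eq:kf}, Lemma~\ref{lem:log}, \eqref{eq:h} and $\log(1+s_t)\le s_t$ give
\[
\E[\log\xhat_{t+1}^2\mid H_t]\ge\log\xhat_t^2+\varepsilon-s_t .
\]
Starting from $\mu_x\ne0$, induction shows that $\xhat_t\ne0$ almost surely and that $\log\xhat_t^2$ is integrable for $t\le n$. Summing, and using $\log x\le x$ and Lemma~\ref{lem:filter},
\[
\log\mu_x^2+\varepsilon n\le\E\xhat_n^2+M\sum_{t<n}K_t^2\,\E\xhat_t^2 .
\]
The gains are bounded, so $\sum_{t\le n}\E r_t\ge\varepsilon\sum_{t\le n}\E\xhat_t^2=\Omega(T)$. The last $t_0$ rewards contribute $O(1)$, because $\E\xhat_{t+1}^2\le(A+BK_t)^2\,\E\xhat_t^2+\bsig$ keeps all the second moments bounded. Proposition~\ref{prop:decomp} gives the result.
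\end{proof}

\subsection{Lemma}

\begin{lemma}\label{lem:log}
If $W\sim\Ncal(m,v)$ with $v>0$, then $\E\log W^2\ge\log\E W^2-\log(2e^{\gamma_E})$.
\end{lemma}

\begin{proof}
By scaling, assume $m^2+v=1$. For $\xi>0$, the bound $e^{-y}\le(1+2y)^{-1/2}$ for $y\ge0$ gives
\[
\E e^{-\xi W^2}=(1+2\xi v)^{-1/2}\exp\Big(-\frac{\xi m^2}{1+2\xi v}\Big)\le(1+2\xi)^{-1/2}=\E e^{-\xi Z^2}.
\]
Now use $\log x=\int_0^\infty(e^{-\xi}-e^{-\xi x})\,d\xi/\xi$. Fubini's theorem applies because the integrand has one sign for each $x$, and $\log W^2$ and $\log Z^2$ are integrable. Hence $\E\log W^2\ge\E\log Z^2=-\gamma_E-\log2$.
\end{proof}

\section{Probing Policy}\label{app:probe}

\subsection{Proof of Theorems~\ref{thm:sep} and~\ref{thm:overview}}

\begin{proof}
In Theorem~\ref{thm:sep}, the order of the thresholds comes from Lemma~\ref{lem:threshold}. Part (i) follows from Proposition~\ref{prop:probe} and $J_T(\pi^\star)\le J_T(\pi^P)$. Part (ii) is Proposition~\ref{prop:ce}.

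For Theorem~\ref{thm:overview}, the first row of the table follows from Theorem~\ref{thm:low} and Proposition~\ref{prop:ce}. The third follows from Theorem~\ref{thm:high} and $J_T(\pi^\star)\le J_T(\pi^{CE})$. To realize all three regimes, take $A=1/2$, $S=0$ and $B=C=Q=R=\Sigma_w=\mu_x=1$, so that $K\ne0$. Varying $\sigma_z^2$ moves $q$ over $(0,\infty)$ and leaves the thresholds fixed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:probe}}\label{app:probeproof}

\begin{proof}
\emph{Parameters.} Since $q>q_\star>0$, Lemma~\ref{lem:threshold} gives $\kappa>0$, $\kb\ne0$ and $h(\kb)>1$. Consider
\[
\lambda:=\E|A+Bk+\beta kZ|^p,\qquad\text{where }\beta:=\sqrt{\kappa/(1+\delta)} .
\]
This is continuous in $(k,\delta,p)$ and equals $h(\kb)$ at $(\kb,0,2)$. We can therefore fix $k$ strictly between $0$ and $\kb$, $\delta>0$, and $p\in(1,2)$ with $\lambda>1$. Define $L>0$ by $\E|\beta LZ|^p=\lambda$. Run the policy \eqref{eq:policy} with any $a>0$, and set
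\[
X_t:=\max\{|\xhat_t|,a\}.
\]
None of the constants $\lambda,p,c_1,c_2,c_3$ in this proof depends on $a$.

\emph{Reward.} Let $c_1=k(\kb-k)>0$ and $c_2=c_1+L|\kb|+L^2$. If $|\xhat_t|>a$, then $r_t=c_1X_t^2$. Otherwise $X_t=a$ and $r_t\ge-(L|\kb|+L^2)a^2$. In both cases,
\begin{equation}\label{eq:reward}
r_t\ge c_1X_t^2-c_2a^2 .
\end{equation}

\emph{Drift.} We claim that
\begin{equation}\label{eq:drift}
\E[X_{t+1}^p\mid H_t]\ge\lambda\big(X_t^p-X_t^2-s_t/\delta\big).
\end{equation}
If $s_t>\delta$, the right side is negative, because $X_t^p\le1+X_t^2$. If $s_t\le\delta$, then by \eqref{eq:kf} and Lemma~\ref{lem:filter}, $\xhat_{t+1}$ is conditionally Gaussian with mean $A\xhat_t+Bu_t$ and standard deviation at least $\beta|u_t|$. The function $\E|m+\sigma Z|^p$ is even and convex in each of $m$ and $\sigma$, hence nondecreasing in $|m|$ and in $|\sigma|$. Therefore
\[
\E\big[|\xhat_{t+1}|^p\mid H_t\big]\ge
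\begin{cases}
|\xhat_t|^p\,\E|A+Bk+\beta kZ|^p&\text{if }|\xhat_t|>a,\\
a^p\,\E|\beta LZ|^p&\text{if }|\xhat_t|\le a.
\end{cases}
\]
Both expressions equal $\lambda X_t^p$, which proves \eqref{eq:drift}.

\emph{Summation.} Subtract $X_t^p$ from both sides of \eqref{eq:drift}, take expectations, and sum over $t<T$. We have $X_t\ge a$ and $u_t^2\le(k^2+L^2)X_t^2$, so Lemma~\ref{lem:filter} gives
\[
1+\E X_T^2\ge\E X_T^p-X_0^p\ge(\lambda-1)a^pT-c_3\sum_{t<T}\E X_t^2,
\]
where $c_3=\lambda\big(1+M(k^2+L^2)/\delta\big)>1$. Thus $c_3\sum_{t\le T}\E X_t^2\ge(\lambda-1)a^pT-1$. By Proposition~\ref{prop:decomp} and \eqref{eq:reward},
\[
R_T(\pi^P,\pi^{OL})\ge\Nb\Big(\frac{c_1(\lambda-1)}{c_3}\,a^p-c_2a^2\Big)T-O(1).
\]
Since $p<2$, the coefficient of $T$ is positive for any sufficiently small fixed $a$.
\end{proof}

\end{document}
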